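\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\naf}{\mathit{not}\ }
\newcommand{\la}{\leftarrow}
\newcommand{\Ar}{\mathit{Ar}}
\newcommand{\att}{\mathit{att}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\HT}{\mathit{HT}}
\newcommand{\para}{\mathit{para}}
\newcommand{\SSTt}{\mathit{SST}^{\mathbf t}}
\newcommand{\SEQt}{\mathit{SEQ}^{\mathbf t}}

\title{Paracoherent Extensions and Paracoherent Answer Sets:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An argumentation framework may have no stable extension, just as a logic
program may have no answer set. Amendola and Ricca proposed paracoherent
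extensions as a remedy. Their main theorem states that the paracoherent
extensions of a finite framework are the sets of true atoms of the
semi-equilibrium models, and equally of the semi-stable models, of the
associated logic program. Their argument passes through an auxiliary framework
and the theory of externally supported models. In this paper, we give a short
proof that uses only the definitions and treats both program semantics at once.
It also identifies the minimal stabilizers of the framework with the minimal
gaps of the program. We then reprove, by one explicit reduction, that credulous
and skeptical reasoning with paracoherent extensions are $\Sigma_2^P$-complete
and $\Pi_2^P$-complete, respectively.
\end{abstract}

\section{Introduction}

Abstract argumentation has been tied to logic programming since the work of
\citet{dung}. An argumentation framework (AF) $F$ can be read as a program
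$P_F$, in which an argument $a$ with attackers $c_1,\dots,c_n$ contributes the
rule $a\la\naf c_1,\dots,\naf c_n$ \citep{wu}. The stable extensions of $F$ are
then the answer sets of $P_F$. There may be none, as happens when $F$ is a cycle
of length three.

Both fields have ways of drawing conclusions in this situation. Argumentation
has the stage extensions \citep{verheij} and the semi-stable extensions
\citep{caminada}. Logic programming has the semi-stable models \citep{sakama},
which are a different notion despite the name, and the semi-equilibrium models
\citep{efm,aeflm}. \citet{ar} found the argumentation counterpart of the last
two. They defined the set $\para(F)$ of \emph{paracoherent extensions} by means
of \emph{stabilizers}, and their main result (Theorems~3 and~4 of their paper)
is that, for every finite AF $F$,
\[
  \para(F)=\SSTt(P_F)=\SEQt(P_F).
\]
Here the last two families consist of the sets of true atoms of the semi-stable
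and of the semi-equilibrium models, respectively.

Their argument, given partly as a sketch, has four stages. It compares the two
program semantics, passes from $F$ to a larger framework, applies Dung's
correspondence to that framework, and finally invokes the characterization of
semi-stable models by externally supported models \citep{adfr}.

In this paper, we replace the four stages by one observation. Each of the two
program semantics is defined from the minimal models of a program without
negation, and in such a model \emph{an argument is true exactly when none of its
attackers is believed}. Hence the arguments that are believed but not true form
a stabilizer. Moreover, dropping beliefs can only add true arguments, so the
model built from a stabilizer loses no true argument when it is shrunk to a
minimal model. The theorem follows at once (Section~\ref{sec:lp}). Next, we give
an independent proof of the complexity theorem of Amendola and Ricca, using only
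the standard hardness of quantified Boolean formulas
(Section~\ref{sec:complexity}). Finally, we compare both proofs with earlier
work (Section~\ref{sec:related}).

\section{Preliminaries}

This section fixes the notation for frameworks and programs. Minimality always
refers to set inclusion.

\subsection{Abstract Argumentation Semantics}

An AF $F=(\Ar,\att)$ is a finite directed graph, with loops allowed. Its
vertices are called \emph{arguments}, and $c$ \emph{attacks} $a$ when
$(c,a)\in\att$. For $A\subseteq\Ar$, we write $A^+$ for the set of arguments
that have an attacker in $A$. Clearly, $(A\cup B)^+=A^+\cup B^+$. The set $A$ is
a \emph{stable extension} when $A=\Ar\setminus A^+$.

Given an AF and one of its arguments, \emph{credulous reasoning} under a
semantics asks whether some extension contains the argument, and
\emph{skeptical reasoning} asks whether every extension does.

\subsection{Paracoherent Answer Set Semantics}

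A \emph{program} $P$ over a finite set $\Sigma$ of atoms consists of finitely
many rules
\begin{equation}\label{eq:rule}
  a_1\vee\dots\vee a_l\la b_1,\dots,b_m,\naf c_1,\dots,\naf c_n .
\end{equation}
A set $M$ of atoms violates this rule if it contains every $b_i$, no $c_j$ and
no $a_k$. It is a \emph{model} of $P$ if it violates no rule of $P$. We need
answer sets \citep{gl} only for programs $Q$ without negation. For these, the
set $\AS(Q)$ of answer sets is the set of minimal models of $Q$.

For each $a\in\Sigma$, take a new atom $Ka$, meaning that $a$ is believed.

\begin{definition}[Epistemic transformations; \citealp{sakama,efm}]\label{def:trans}
The program $P^\kappa$ keeps the rules of $P$ with $n=0$. In place of each rule
$r$ of the form~\eqref{eq:rule} with $n>0$, it has the rules
\begin{gather*}
  \lambda_{r,1}\vee\dots\vee\lambda_{r,l}\vee Kc_1\vee\dots\vee Kc_n
     \la b_1,\dots,b_m,\\
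  a_i\la\lambda_{r,i},\qquad
  \la\lambda_{r,i},c_j,\qquad
  \lambda_{r,i}\la a_i,\lambda_{r,k}
  \qquad(1\le i,k\le l,\ 1\le j\le n),
\end{gather*}
with new atoms $\lambda_{r,i}$. The program $P^{\HT}$ consists of $P^\kappa$,
the rule $Ka\la a$ for each $a\in\Sigma$, and, for each rule~\eqref{eq:rule} of
$P$, the rule
\[
  Ka_1\vee\dots\vee Ka_l\vee Kc_1\vee\dots\vee Kc_n\la Kb_1,\dots,Kb_m .
\]
\end{definition}

The \emph{true atoms}, the \emph{believed atoms} and the \emph{gap} of a set $M$
of atoms are
\[
  T(M)=M\cap\Sigma,\qquad
  B(M)=\{a\in\Sigma\mid Ka\in M\},\qquad
  G(M)=B(M)\setminus T(M).
\]
(The gap is usually written as $\{Ka\mid a\in G(M)\}$; we omit the prefix.) An
answer set $M$ of $Q$ is \emph{maximal canonical} if no $M'\in\AS(Q)$ has
$G(M')\subsetneq G(M)$. After the $\lambda$-atoms are erased, the maximal
canonical answer sets of $P^\kappa$ are the \emph{semi-stable models} of $P$,
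and those of $P^{\HT}$ are the \emph{semi-equilibrium models} of $P$. Models of
either kind are called \emph{paracoherent answer sets}. We write $\SSTt(P)$ and
$\SEQt(P)$ for the respective families of sets $T(M)$.

\section{Paracoherent Extensions}

We now recall the semantics under study. The idea is to let a set $A$ borrow the
attacks of a second set $S$, and to borrow as little as possible.

\begin{definition}[Stabilizer, paracoherent extension; \citealp{ar}]
Let $F=(\Ar,\att)$ be an AF and $A,S\subseteq\Ar$. Then $S$ is a
\emph{stabilizer of $A$} if $A^+\cup S^+=\Ar\setminus A$, that is, if
\begin{equation}\label{eq:stab}
  A=\Ar\setminus(A\cup S)^+ .
\end{equation}
A \emph{minimal stabilizer} is a set that is minimal among the stabilizers of
all subsets of $\Ar$. The set $A$ is a \emph{paracoherent extension}, written
$A\in\para(F)$, if one of its stabilizers is a minimal stabilizer.
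\end{definition}

In words, \eqref{eq:stab} says that an argument lies in $A$ exactly when it has
no attacker in $A\cup S$. For $S=\emptyset$, this is the definition of a stable
extension. Thus, if $F$ has a stable extension, then $\emptyset$ is the only
minimal stabilizer, and the paracoherent extensions are the stable ones.

\begin{example}\label{ex:cycle}
Let $F$ be the cycle with attacks $(a,b)$, $(b,c)$, $(c,a)$. The empty set is
not a stabilizer. The set $\{b\}$ is a stabilizer of $\{a\}$, because
$\{a,b\}^+=\{b,c\}$, and of no other set. By symmetry, the minimal stabilizers
are the singletons, and $\para(F)=\{\{a\},\{b\},\{c\}\}$.
\end{example}

\section{Relation with Logic Programming}\label{sec:lp}

In this section, we prove the main theorem.

\begin{definition}
The program $P_F$ of an AF $F=(\Ar,\att)$ has the atoms $\Sigma=\Ar$. For each
$a\in\Ar$, it has the rule $a\la\naf c_1,\dots,\naf c_n$, where $c_1,\dots,c_n$
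are all the attackers of $a$.
\end{definition}

Let us write out Definition~\ref{def:trans} for this rule. If $n=0$, then
$P_F^\kappa$ contains the fact $a$. If $n>0$, it contains
\begin{equation}\label{eq:kappa}
  \lambda_a\vee Kc_1\vee\dots\vee Kc_n,\qquad
  a\la\lambda_a,\qquad
  \la\lambda_a,c_j\quad(1\le j\le n),
\end{equation}
and the tautology $\lambda_a\la a,\lambda_a$, which we ignore. In both cases,
$P_F^{\HT}$ also contains
\begin{equation}\label{eq:ht}
  Ka\vee Kc_1\vee\dots\vee Kc_n,\qquad Ka\la a .
\end{equation}
We call all of these the \emph{rules for $a$}.

\begin{proposition}\label{prop:main}
Let $F=(\Ar,\att)$ be an AF, and let $Q$ be either $P_F^\kappa$ or $P_F^{\HT}$.
\begin{enumerate}
\item[(i)] If $M\in\AS(Q)$, then $T(M)=\Ar\setminus B(M)^+$, and $G(M)$ is a
  stabilizer of $T(M)$.
\item[(ii)] If $S$ is a stabilizer of $A$, then some $M\in\AS(Q)$ has $T(M)=A$
  and $G(M)\subseteq S$.
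\end{enumerate}
\end{proposition}

\begin{proof}
(i) Write $T,B,G$ for $T(M),B(M),G(M)$, and let $a\in\Ar$.

Suppose that $a\notin B^+$. Either $a$ is unattacked and is a fact of $Q$, or
the disjunction in~\eqref{eq:kappa} forces $\lambda_a\in M$ and the other rules
in~\eqref{eq:kappa} apply. In both cases, $a\in T$ and $a\notin T^+$.

Suppose that $a\in B^+$. Since $Q$ has no negation, deleting $a$ and $\lambda_a$
from $M$ can violate only rules with one of them in the head. These are the
disjunction in~\eqref{eq:kappa}, which still holds through some $Kc_j$, and
$a\la\lambda_a$, whose body is now false. So the deletion leaves a model, and
$a\notin T$ by the minimality of $M$.

Thus $T=\Ar\setminus B^+$ and $T^+\subseteq B^+$. It follows that
$(T\cup G)^+=(T\cup B)^+=B^+$, so $G$ is a stabilizer of $T$.

(ii) Let
\[
  N=A\cup\{\lambda_a\mid a\in A\text{ has an attacker}\}
     \cup\{Ka\mid a\in A\cup S\}.
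\]
If $a\in A$, then $N$ contains $a$, $Ka$ and, when it exists, $\lambda_a$, but
by~\eqref{eq:stab} it contains no attacker of $a$. So the rules for $a$ hold. If
$a\notin A$, then $a$ has an attacker $c\in A\cup S$. So $Kc$ satisfies the
disjunctions in~\eqref{eq:kappa} and~\eqref{eq:ht}, while the other rules for
$a$ have false bodies. Hence $N$ is a model of $Q$.

Choose a minimal model $M\subseteq N$ of $Q$. By~(i) and~\eqref{eq:stab},
\[
  A\supseteq T(M)=\Ar\setminus B(M)^+\supseteq\Ar\setminus(A\cup S)^+=A .
\]
Therefore $T(M)=A$ and $G(M)\subseteq(A\cup S)\setminus A\subseteq S$.
\end{proof}

Every gap of an answer set is thus a stabilizer, and every stabilizer contains
such a gap. It remains only to take minimal elements.

\begin{theorem}\label{thm:main}
For every finite AF $F$,
\[
  \para(F)=\SSTt(P_F)=\SEQt(P_F).
\]
More precisely, let $Q$ be either $P_F^\kappa$ or $P_F^{\HT}$. The pairs
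$(T(M),G(M))$, with $M$ a maximal canonical answer set of $Q$, are exactly the
pairs $(A,S)$ satisfying~\eqref{eq:stab} in which $S$ is a minimal stabilizer.
\end{theorem}

\begin{proof}
Let $M$ be maximal canonical. By Proposition~\ref{prop:main}(i), $G(M)$ is a
stabilizer of $T(M)$. It is minimal, because by~(ii) a strictly smaller
stabilizer would give an answer set with a strictly smaller gap.

Conversely, let $(A,S)$ satisfy~\eqref{eq:stab} with $S$ minimal, and take $M$
from~(ii). By~(i), no answer set has a gap strictly contained in $S$. Hence
$G(M)=S$, and $M$ is maximal canonical.

Taking first components, for each choice of $Q$, gives the displayed equalities.
\end{proof}

\begin{example}
For the AF of Example~\ref{ex:cycle}, we have
$P_F=\{a\la\naf c;\ b\la\naf a;\ c\la\naf b\}$. From $A=\{a\}$ and $S=\{b\}$,
the construction gives $N=\{a,\lambda_a,Ka,Kb\}$, which is already a minimal
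model of both transformations. So $\{a,Ka,Kb\}$ is both a semi-stable and a
semi-equilibrium model of $P_F$.
\end{example}

\section{Computational Complexity}\label{sec:complexity}

We turn to Theorem~5 of \citet{ar}, which we derive from~\eqref{eq:stab} without
using logic programs. We rely on one classical fact: it is $\Pi_2^P$-complete to
decide the validity of a formula $\forall X\exists Y\varphi$, where $\varphi$ is
a CNF over the disjoint sets of variables $X$ and $Y$
\citep{stockmeyer,wrathall}. The reduction adapts a construction of \citet{dw}.

\begin{theorem}\label{thm:complexity}
On finite AFs, deciding whether a given argument lies in some paracoherent
extension is $\Sigma_2^P$-complete, and deciding whether it lies in all of them
is $\Pi_2^P$-complete.
\end{theorem}

\begin{proof}
\emph{Membership.} To find an extension that contains, or that omits, the given
argument, guess $A$ and $S$ and check~\eqref{eq:stab}. Then ask an NP oracle
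whether some pair $(A',S')$ with $S'\subsetneq S$ satisfies~\eqref{eq:stab}, and
accept if none does.

\emph{Hardness.} Let $\Phi=\forall X\exists Y\varphi$, and let $C$ be the set of
clauses of $\varphi$. We identify an assignment with the set of literals that it
makes true, and write $\bar\ell$ for the complement of a literal $\ell$. The
following AF can be built in polynomial time.
\begin{center}
\begin{tabular}{ll}
\hline
Argument & Its attackers\\
\hline
each literal $\ell$ over $X\cup Y$ & $\bar\ell$\\
$d_\ell$, for each literal $\ell$ over $X$ & $d_\ell$ and $\ell$\\
each clause $c\in C$ & $c$ and the literals of $c$\\
$p$ & all clauses\\
$q$ & $p$\\
\hline
\end{tabular}
\end{center}
Whenever $S$ is a stabilizer of $A$, equation~\eqref{eq:stab} gives the
following.
\begin{quote}
$(\ast)$ A self-attacking argument is not in $A$. If it has no other attacker in
$A\cup S$, then it is in $S$.
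\end{quote}

\emph{If $\Phi$ is valid, every paracoherent extension contains $p$ and omits
$q$.} Let $(A,S)$ satisfy~\eqref{eq:stab} with $S$ minimal. Since
$\bar\ell\notin A\cup S$ implies $\ell\in A$, the set $A\cup S$ contains an
assignment $\alpha$ to $X$. Choose an assignment $\beta$ to $Y$ such that
$\alpha\cup\beta$ satisfies $\varphi$. Let $D$ consist of the literals over $X$
and all the $d_\ell$, and put
\[
  A'=(A\cap D)\cup\beta\cup\{p\},\qquad S'=S\cap D .
\]
The pair $(A',S')$ satisfies~\eqref{eq:stab}. Indeed, on $D$ the condition is
inherited from $(A,S)$, as no attack enters $D$ from outside. Outside $D$, the
set $A'\cup S'$, which contains $\alpha\cup\beta$ and no clause, attacks exactly
the literals over $Y$ not in $\beta$, all clauses, and $q$. By minimality,
$S=S'\subseteq D$. Together with $(\ast)$, this shows that $A\cup S$ contains no
clause. So $p\in A$, and therefore $q\notin A$.

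\emph{If $\Phi$ is not valid, some paracoherent extension omits $p$ and contains
$q$.} Let $\alpha$ be an assignment to $X$ that extends to no model of
$\varphi$; in particular, $C\neq\emptyset$. Take any assignment $\beta$ to $Y$,
and put
\[
  A_0=\alpha\cup\beta\cup\{q\},\qquad
  S_0=C\cup\{d_{\bar\ell}\mid\ell\in\alpha\}.
\]
The set $A_0\cup S_0$ attacks exactly the literals outside $\alpha\cup\beta$,
all the $d_\ell$, all clauses, and $p$. So $S_0$ is a stabilizer of $A_0$.
Choose a minimal stabilizer $S\subseteq S_0$ and a set $A$ of which it is a
stabilizer. Then $A\in\para(F)$.

Since $S$ contains no literal, \eqref{eq:stab} shows that the literals in $A$
form an assignment to $X\cup Y$. For $\ell\in\alpha$ we have $d_\ell\notin S$,
so $\ell\in A$ by~$(\ast)$. The assignment therefore extends $\alpha$, and
falsifies some clause. By~$(\ast)$, that clause is in $S$, so $p\notin A$. As
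also $p\notin S$, we get $q\in A$.

Hence $p$ is skeptically accepted if and only if $\Phi$ is valid, and $q$ is
credulously accepted if and only if $\Phi$ is not valid.
\end{proof}

\section{Related Work}\label{sec:related}

We first discuss the correspondence theorem, and then the complexity bounds. For
both, the only earlier proofs that we know are those of \citet{ar}.

\subsection{Paracoherent semantics}

The equalities in Theorem~\ref{thm:main}, and the idea that a stabilizer plays
the part of a gap, are due to Amendola and Ricca. Writing out the two
transformations for $P_F$, as we do in~\eqref{eq:kappa} and~\eqref{eq:ht}, is
also the first step in the proof of their Theorem~3. To reach $\para(F)$, they
add a copy of each attacking argument to $F$, and minimize the copies that occur
in stable extensions. They match the result with the minimal externally
supported models of $P_F$, and return to semi-stable models through Theorems~3
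and~4 of \citet{adfr}. Proposition~\ref{prop:main} needs neither the enlarged
framework nor this third kind of model.

Treating the two transformations together also avoids a delicate step. The
earlier comparison of the two semantics asserts that a minimal model of
$P_F^\kappa$ becomes a minimal model of $P_F^{\HT}$ when $Ka$ is added for each
true $a$. This does not hold for all minimal models. For the AF with arguments
$a,b$ and attacks $(a,b)$, $(b,b)$, the set $\{a,Kb\}$ is a minimal model of
$P_F^\kappa$, but the only minimal model of $P_F^{\HT}$ is $\{a,Ka\}$. The
theorem is unaffected, as $\{a,Kb\}$ is not maximal canonical. The same AF, with
$A=\{a\}$ and $S=\{b\}$, shows that the inclusion in
Proposition~\ref{prop:main}(ii) may have to be strict.

\subsection{Complexity of argumentation semantics}

Amendola and Ricca obtain their upper bounds from the correspondence theorem and
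the results of \citet{efm} on normal programs. For the lower bounds, they state
that the hardness proof of that work carries over to programs of the form $P_F$,
and leave the verification to the reader.

Our reduction follows instead the one given by \citet{dw} for semi-stable and
stage extensions; variants appear in \citet{dvorak}. We take from it the pairs
of literals, the clause arguments, the two query arguments, and the extra copies
of the universal literals that keep different assignments to $X$ incomparable.
Here the clauses attack themselves, so that a falsified clause appears directly
in the stabilizer. The verification must also allow $A\cup S$ to contain a
literal together with its complement. This is why, in the valid case, we leave
$(A,S)$ unchanged on $D$.

\section{Conclusion}

We have proved from the definitions that the paracoherent extensions of a finite
AF are the sets of true atoms of the paracoherent answer sets of its program.
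The proof rests on the identity $T(M)=\Ar\setminus B(M)^+$, which holds in every
answer set of either epistemic transformation, and it shows that minimal
stabilizers and minimal gaps coincide. The complexity of credulous and skeptical
reasoning follows separately from the equation that defines stabilizers.

\begin{thebibliography}{99}

\bibitem[Amendola et~al.(2018)]{adfr}
Amendola, G., Dodaro, C., Faber, W., and Ricca, F. 2018.
Externally supported models for efficient computation of paracoherent answer
sets. In \emph{Proceedings of AAAI 2018}. AAAI Press.

\bibitem[Amendola et~al.(2016)]{aeflm}
Amendola, G., Eiter, T., Fink, M., Leone, N., and Moura, J. 2016.
Semi-equilibrium models for paracoherent answer set programs.
\emph{Artificial Intelligence} 234, 219--271.

\bibitem[Amendola and Ricca(2019)]{ar}
Amendola, G. and Ricca, F. 2019.
Paracoherent answer set semantics meets argumentation frameworks.
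\emph{Theory and Practice of Logic Programming} 19, 5--6. arXiv:1907.09426.

\bibitem[Caminada(2006)]{caminada}
Caminada, M. 2006. Semi-stable semantics.
In \emph{Proceedings of COMMA 2006}. IOS Press.

\bibitem[Dung(1995)]{dung}
Dung, P.~M. 1995.
On the acceptability of arguments and its fundamental role in nonmonotonic
reasoning, logic programming and $n$-person games.
\emph{Artificial Intelligence} 77, 2, 321--358.

\bibitem[Dvo\v{r}\'ak(2012)]{dvorak}
Dvo\v{r}\'ak, W. 2012.
Technical note: Exploring $\Sigma_2^P/\Pi_2^P$-hardness for argumentation
problems with fixed distance to tractable classes. arXiv:1201.0478.

\bibitem[Dvo\v{r}\'ak and Woltran(2010)]{dw}
Dvo\v{r}\'ak, W. and Woltran, S. 2010.
Complexity of semi-stable and stage semantics in argumentation frameworks.
\emph{Information Processing Letters} 110, 11, 425--430.

\bibitem[Eiter et~al.(2010)]{efm}
Eiter, T., Fink, M., and Moura, J. 2010.
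Paracoherent answer set programming.
In \emph{Proceedings of KR 2010}. AAAI Press.

\bibitem[Gelfond and Lifschitz(1991)]{gl}
Gelfond, M. and Lifschitz, V. 1991.
Classical negation in logic programs and disjunctive databases.
\emph{New Generation Computing} 9, 365--385.

\bibitem[Sakama and Inoue(1995)]{sakama}
Sakama, C. and Inoue, K. 1995.
Paraconsistent stable semantics for extended disjunctive programs.
\emph{Journal of Logic and Computation} 5, 3, 265--285.

\bibitem[Stockmeyer(1976)]{stockmeyer}
Stockmeyer, L.~J. 1976. The polynomial-time hierarchy.
\emph{Theoretical Computer Science} 3, 1, 1--22.

\bibitem[Verheij(1996)]{verheij}
Verheij, B. 1996.
Two approaches to dialectical argumentation: Admissible sets and argumentation
stages. In \emph{Proceedings of NAIC 1996}.

\bibitem[Wrathall(1976)]{wrathall}
Wrathall, C. 1976. Complete sets and the polynomial-time hierarchy.
\emph{Theoretical Computer Science} 3, 1, 23--33.

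\bibitem[Wu et~al.(2009)]{wu}
Wu, Y., Caminada, M., and Gabbay, D.~M. 2009.
Complete extensions in argumentation coincide with 3-valued stable models in
logic programming. \emph{Studia Logica} 93, 383--403.

\end{thebibliography}
\end{document}
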